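\documentclass[twocolumn,pre]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Nucleation of Consensus in a Population with Many Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model of Raffaelli and Marsili, $N$ voters rank $S$ alternatives at inverse temperature $\beta$, giving weight $1-\e$ to a random private ranking and weight $\e$ to agreement with the others. The model is known for the prediction that ordering becomes easier as $S$ grows. We fix $\beta>0$ and $\e<1$, let $N\to\infty$, and then take $S$ large. For $2/3<\e<1$ we prove that the equilibrium is almost unanimous, but that a population which starts by voting sincerely needs $\exp\{[\beta(1-\e)^2/(2\e)+o(1)]NS\}$ revisions before it begins to order. Reaching any fixed mean square margin in $(0,1)$ takes $\exp[\Theta(NS)]$ revisions. The critical nucleus is a single alternative that leads, or trails, the others by the margin $(1-\e)/\e$. The factor $S$ comes from the transitivity of votes: without this constraint, and for $\beta$ large enough, the exponent stays bounded in $S$. For $\e<2/3$ we prove that the equilibrium is exactly paramagnetic once $S$ is large. Yet for small $\beta$ and every large $S$ the ferromagnetic phase reaches some values $\e<2/3$. Hence the ferromagnetic region does not grow monotonically with $S$.
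\end{abstract}

\maketitle

\section{Introduction}

A society that has to rank $S$ alternatives may compare them two at a time by majority vote. The outcome can contain Condorcet cycles, and Arrow's theorem shows that the difficulty is not special to majority rule \cite{Arrow}. In a large population of independent random voters it is severe, since the majority is transitive with probability $\exp[-\Theta(S^{5/3})]$ \cite{Mossel}. It is natural to ask whether mutual influence brings the population to a common ranking, and how the answer depends on $S$.

Raffaelli and Marsili \cite{RM} proposed a model for this question. Each voter has a random private ranking and casts a transitive vote. The vote balances sincerity, with weight $1-\e$, against conformism, with weight $\e$, and it is revised with noise at inverse temperature $\beta$. They identified consensus with the ferromagnetic phase of this random field model. From numerical phase diagrams for small $S$, and from the instability point $\beta=3/(S+1)$ at $\e=1$, they concluded that this phase expands with $S$. They attributed the effect to the transitivity of votes. They also observed that the disordered state can be long lived in simulations, and that the dynamics decides which of the many Nash equilibria is selected.

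A related deliberative dynamics was simulated in Ref.~\cite{CDG}, where more alternatives were again found to help. Koehler and Mossel \cite{KM} studied the equilibrium at $\e=1$ rigorously. They solved the case $S=3$ away from the critical point, and proved a quantitative Arrow theorem for $\beta<1/(S-1)$ in general. For $S=2$ the model is the random field Curie--Weiss model, whose metastability is well understood \cite{MP,BEGK,BBI}. We know of no rigorous published analysis of the phase diagram or the dynamics with private rankings and many alternatives.

In this paper we treat that case. Throughout, $\beta$ and $\e<1$ are fixed, and $N\to\infty$ is taken before $S\to\infty$. We measure consensus by the mean square of the pairwise majority margins.

We first determine the equilibrium (Theorem~\ref{static}). For large $S$ it is almost unanimous if $\e>2/3$, and all its margins vanish exactly if $\e<2/3$. When $\beta$ is small, however, the ferromagnetic phase crosses the line $\e=2/3$ at every large finite $S$. There are therefore values of $(\beta,\e)$ at which adding alternatives destroys the order.

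Our main result (Theorem~\ref{time}) concerns the range $2/3<\e<1$, where order is favored. We show that a population that starts from sincere votes begins to order only after
\begin{equation}
\exp\{[\gamma+o(1)]NS\},\qquad
\gamma=\frac{\beta(1-\e)^2}{2\e},
\label{law}
\end{equation}
revisions. So at any given noise level, any fixed positive weight on private opinion below $1/3$ makes the waiting time for consensus grow exponentially with $NS$. We also identify how order starts: one alternative moves ahead of all the others, or behind them. The mean square margin reaches a fixed level $q\in(0,1)$ in a time that obeys Eq.~(\ref{law}), with the constant determined up to an error $q\beta\e/4$.

We finally compare this with voters who may cast intransitive votes. If $\beta$ is large enough, they reach level $q$ in a time $e^{CN}$, with $C$ independent of $S$. The transitivity constraint, which favors order at $\e=1$, is thus also the source of the delay.

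\section{Non-interacting population}

A ranking is written as an antisymmetric $S\times S$ matrix $v$, with $v_{ab}=1$ if $a$ is above $b$ and $v_{ab}=-1$ if it is below. For antisymmetric matrices we set
\[
\theta\cdot v=\sum_{a<b}\theta_{ab}v_{ab},\qquad
\bar\theta_a=\frac1{S-1}\sum_{b\ne a}\theta_{ab},
\]
together with $|\theta|^2=\theta\cdot\theta$ and $\|\theta\|_\infty=\max|\theta_{ab}|$. The number of pairs is $d=S(S-1)/2$.

Consider a voter whose private ranking $\D$ is uniformly random. A pair on which her vote $v$ differs from $\D$ is an {\em inversion}. If $I$ is the number of inversions, then $\D\cdot v=d-2I$. Let $\ell_a$ be the absolute difference between the positions of $a$ in $v$ and in $\D$. It is at most the number of inversions involving $a$, so $\sum_a\ell_a\le 2I$.

Without interaction the vote follows the Mallows law \cite{Mallows}
\[
P_h(v|\D)=\frac{e^{-2hI}}{Z_S(2h)},\qquad
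Z_S(t)=\prod_{k=1}^S\sum_{j=0}^{k-1}e^{-tj},
\]
with $h>0$. We denote its averages by $\avg{\cdot}_\D$. The response of the population to a common field $\theta$ is described by
\begin{equation}
L(\theta)=\E\log\avg{e^{\theta\cdot v}}_\D
=\E\log\avg{e^{\theta\cdot(v-\D)}}_\D .
\label{L}
\end{equation}
The two expressions agree because $\E\D=0$.

We need two estimates on $L$. The first allows individual entries of $\theta$ to exceed $h$. It holds because reversing a given pair usually requires crossing a number of other alternatives proportional to $S$.

\begin{lemma}\label{sparse}
Fix $0<\kappa<h$ and $B>0$. As $S\to\infty$ we have $L(\theta)\le o(S)$, uniformly over all $\theta$ with
\[
\|\theta\|_\infty\le B,\qquad |\theta|^2\le BS,\qquad \max_a|\bar\theta_a|\le\kappa .
\]
\end{lemma}

{\em Proof.} Fix $\delta>0$ with $33\delta\le\min\{h,2(h-\kappa)\}$. Call $a$ {\em heavy} if $\sum_b\theta_{ab}^2>\delta^2(S-1)$, and {\em light} otherwise. The set $A$ of heavy alternatives has $|A|\le4B/\delta^2$. Let $I_A$ count the inversions with at least one heavy member. We claim that for all $v$
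\begin{equation}
\theta\cdot(v-\D)\le 2\kappa I_A+33\delta I+\rho(\D),
\label{key}
\end{equation}
where $\rho$ does not depend on $v$ and $\E\rho=o(S)$.

Take a heavy $a$. Let $P$ and $Q$ be the sets of alternatives above $a$ in $\D$ and in $v$. Let $P'$ consist of the first $|Q|$ alternatives of $\D$ other than $a$. Then
\[
v_{ac}-\D_{ac}=2(1_P-1_{P'})(c)+2(1_{P'}-1_Q)(c).
\]
The sets $P$ and $P'$ are initial segments of $\D$ with $a$ deleted, and their sizes differ by $\ell_a$. Let $Y_a$ be the largest value of $|\sum_c(\theta_{ac}-\bar\theta_a)|$ over such segments. The first term then contributes at most $2\kappa\ell_a+4Y_a$ to $\sum_c\theta_{ac}(v_{ac}-\D_{ac})$. Next, the sets $P'\setminus Q$ and $Q\setminus P'$ have the same size $k$, and all $k^2$ pairs between them are inversions. Hence the second term contributes at most $4B\sqrt I$.

Hoeffding's inequality for sampling without replacement \cite{Hoeffding} and a union bound give $\E Y_a=O(\sqrt{S\log S})$. Pairs inside $A$ have been counted twice, which causes an error $O(1)$. Since $4B|A|\sqrt I\le\delta I+O(1)$, the pairs that meet $A$ contribute at most
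\[
2\kappa I_A+\delta I+4\sum_{a\in A}Y_a+O(1)
\]
to the left side of Eq.~(\ref{key}).

Now take an inversion of two light alternatives $a,b$, named so that $\ell_a\ge\ell_b$, and charge it to $a$. Their distance in $\D$ is at most $\ell_a+\ell_b\le2\ell_a$. List the numbers $|\theta_{ac}|$, $c\neq a$, as $y_1,y_2,\ldots$ by increasing distance of $c$ from $a$ in $\D$, breaking ties by position. Every inversion charged to $a$ appears among the first $4\ell_a$ entries. With
\[
M_a=\max_{0\le r<S}\,(y_1+\dots+y_r-2\delta r),
\]
the light pairs therefore contribute at most
\[
2\sum_{a\notin A}(8\delta\ell_a+M_a)\le32\delta I+2\sum_{a\notin A}M_a .
\]
The list is in uniformly random order and its mean $\bar y_a$ is at most $\delta$. By Hoeffding's inequality, for every integer $R\geq1$,
\[
\E M_a\le R\,\bar y_a+\sum_{r>R}Br\,e^{-2\delta^2r/B^2}.
\]
The Cauchy--Schwarz inequality gives $\sum_a\bar y_a\le2\sqrt{BS}$. Letting $S\to\infty$ and then $R\to\infty$, we get $\sum_{a\notin A}\E M_a=o(S)$. This proves Eq.~(\ref{key}).

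Since $2\kappa+33\delta\le2h$, it follows that
\[
\theta\cdot(v-\D)-2hI\le\rho-(2h-33\delta)(I-I_A).
\]
Here $I-I_A$ counts the inversions of the restriction of $v$ to the light alternatives. At most $S^{|A|}$ rankings share one restriction, and $Z_S$ increases with $S$. Thus
\[
L(\theta)\le\E\rho+|A|\log S+\log\frac{Z_S(2h-33\delta)}{Z_S(2h)} .
\]
The product formula gives $-\partial_t\log Z_S(t)\le S/(e^t-1)$, so the last term is at most $33\delta S/(e^h-1)$. As $\delta$ is arbitrarily small, the lemma follows. \done

The second estimate applies to fields of any total size, provided that each entry is smaller than $h$. Its proof uses cut points. These are a standard tool for the Mallows law \cite{BB}, and they were used for pair dependent weights in Ref.~\cite{GLV}.

\begin{lemma}\label{weak}
Fix $0<\kappa<h$. There is $C=C(h,\kappa)$ such that $L(\theta)\le C|\theta|^2/S$ for all $S\geq 2$ and all $\theta$ with $\|\theta\|_\infty\le\kappa$.
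\end{lemma}

{\em Proof.} Label the alternatives $1,\ldots,S$ in the order $\D$. For $i<j$ let $n_{ij}$ indicate an inversion. For $u\in[0,1]$, tilting $P_h$ by $e^{u\theta\cdot v}$ gives a law proportional to $\exp(-\sum w_{ij}n_{ij})$, with all $w_{ij}\ge t=2(h-\kappa)$. We estimate covariances under any such law. The positive constants $c,c_0,C$ depend only on $t$, and $c,C$ may change from line to line.

Let $W_k=\sum_{i\le k<j}n_{ij}$, and call $k$ a {\em cut} if $W_k=0$. Fix the relative orders within $\{1,\ldots,k\}$ and within its complement. The number of interleavings with $W_k=r$ is at most the number $p(r)$ of partitions of $r$. Each has weight at most $e^{-tr}$ relative to the one with $W_k=0$. Since $\sum_rp(r)z^r<\infty$ for $0<z<1$,
\begin{equation}
\Prob(W_k=0)\ge c_0,\qquad \Prob(W_k\ge r)\le Ce^{-cr}.
\label{cut}
\end{equation}
If $n_{ij}=1$, every label between $i$ and $j$ is inverted with one of them, so $W_i+W_{j-1}\ge j-i$. Hence
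\begin{equation}
\Prob(n_{ij}=1)\le Ce^{-c(j-i)}.
\label{far}
\end{equation}

Take two independent copies of the ranking and a starting point $k_0$. Let $k_{l+1}$ be the largest label found in the first $k_l$ positions of either copy. Then $k_{l+1}\ge k_l$, with equality exactly when $k_l$ is a cut of both. The sequence thus stops at a common cut $k_\infty\le S$.

Condition on the first $k_{l-1}$ entries of both copies, or on nothing if $l=0$. The revealed entries determine $k_l$, and their labels are at most $k_l$. The two remaining rankings are independent and have laws of the same form, so Eq.~(\ref{cut}) applies to them. Therefore $k_{l+1}=k_l$ with conditional probability at least $c_0^2$. If instead $k_{l+1}=k_l+r$ with $r\geq1$, then in one copy the label $k_l+r$ precedes at least $r$ smaller unrevealed labels. This has conditional probability at most $Ce^{-cr}$. For a small enough $c'>0$, the conditional expectation of
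\[
e^{c'(k_{l+1}-k_l)}\,1\{k_{l+1}>k_l\}
\]
is consequently at most $1-c_0^2/2$. Summing over the number of steps gives $\E e^{c'(k_\infty-k_0)}\le2/c_0^2$.

Now let $e=(i,j)$ and $f=(i',j')$ with $j<i'$. If $n'$ refers to the second copy,
\[
2\,{\rm Cov}(n_e,n_f)=\E(n_e-n'_e)(n_f-n'_f).
\]
When there is a common cut in $[j,i')$, exchange the parts of the two copies that follow the first such cut. This involution preserves probability and reverses the sign of the product. So this event contributes nothing, and $|{\rm Cov}(n_e,n_f)|\le Ce^{-c(i'-j)}$.

For arbitrary pairs $e,f$ we also have $|{\rm Cov}(n_e,n_f)|\le\min\{\E n_e,\E n_f\}$. With Eq.~(\ref{far}), the two bounds give
\[
|{\rm Cov}(n_e,n_f)|\le Ce^{-c\,{\rm diam}(e\cup f)} .
\]
Using $2|\theta_e\theta_f|\le\theta_e^2+\theta_f^2$ and summing over $f$, we obtain
\[
{\rm Var}(\theta\cdot v)\le C\sum_{i<j}\theta_{ij}^2e^{-c(j-i)} .
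\]
Two given alternatives are at any given distance in $\D$ with probability at most $2/(S-1)$. Averaging over $\D$ thus gives $\partial_u^2L(u\theta)\le C|\theta|^2/S$ for $u\in[0,1]$. Finally $L(0)=0$, and $\nabla L(0)=0$ by symmetry. \done

\section{Interacting voters}

We now recall the model of Ref.~\cite{RM}. The private rankings $\D_1,\ldots,\D_N$ are independent and uniform. The votes $v_i$ are rankings, and $m=N^{-1}\sum_iv_i$ is the matrix of majority margins. For $\beta>0$ and $0<\e<1$ put
\[
h=\beta(1-\e),\qquad J=\beta\e .
\]
Given the $\D_i$, the Gibbs measure is proportional to
\begin{equation}
\exp\Big(h\sum_i\D_i\cdot v_i+\frac{JN}{2}|m|^2\Big).
\label{gibbs}
\end{equation}
In one {\em revision}, a uniformly chosen voter $i$ draws a new ranking $w$ with probability proportional to
\[
\exp\Big[\Big(h\D_i+\frac JN\sum_{j\ne i}v_j\Big)\cdot w\Big].
\]
This dynamics is reversible for Eq.~(\ref{gibbs}). The {\em sincere} profile is $v_i=\D_i$ for all $i$.

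Our order parameter is the mean square margin $|m|^2/d\in[0,1]$. The average of $|v_i-m|^2$ over the voters equals $d-|m|^2$. So if $|m|^2/d\ge q$, the majority agrees with a single ranking on all but $(1-q)d$ pairs.

Let $\mu$ be the empirical distribution of the pairs $(\D_i,v_i)$. It performs a reversible Markov chain on a set of size $N^{O(1)}$. Here and below, the constants in estimates for $N\to\infty$ may depend on $S,\beta,\e$. By Stirling's formula, the stationary law of this chain is
\begin{equation}
\pi(\mu)\propto\exp[-NF(\mu)+O(\log N)],
\label{pi}
\end{equation}
where, with $m=\E_\mu v$,
\begin{equation}
F(\mu)=\E_\mu\log\frac{\mu(v|\D)}{P_h(v|\D)}-\frac J2|m|^2 .
\label{F}
\end{equation}
The function $F$ is continuous on the simplex of distributions of $(\D,v)$.

As $N\to\infty$ the marginal of $\D$ almost surely becomes uniform. We call a distribution with uniform $\D$ a {\em state}, and a state that minimizes $F$ an {\em equilibrium}. By Eq.~(\ref{pi}), the Gibbs measure concentrates near the equilibria.

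The paramagnet $\mu_0$, defined by $\mu_0(v|\D)=P_h(v|\D)$, has $m=0$ and $F=0$. Every other state with $m=0$ has $F>0$. Thus if $\min F<0$, all equilibria have $m\neq0$, and we call the model ferromagnetic. Applying the Gibbs variational inequality for each $\D$ shows that, for every state and every $\theta$,
\begin{equation}
F(\mu)\ge\theta\cdot m-L(\theta)-\frac J2|m|^2 .
\label{dual}
\end{equation}

Upper bounds on $F$ will come from the following move. Given $\mu$ and an alternative $a$, let $\mu^a$ be obtained by moving $a$ to the top of every vote if $\bar m_a\ge0$, and to the bottom otherwise. Put
\[
q_a=\frac1{S-1}\sum_{c\ne a}m_{ac}^2 .
\]
The average of $q_a$ over $a$ is $|m|^2/d$.

\begin{lemma}\label{move}
For every state $\mu$ and $s\in[0,1]$, the state $\mu_s=(1-s)\mu+s\mu^a$ satisfies
\begin{align*}
\frac{F(\mu_s)-F(\mu)}{S-1}\le{}&(1-q_a)\Big(hs-\frac{Js^2}2\Big)\\
&+Jq_a\,s(1-s)+\frac{\log S}{S-1}.
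\end{align*}
\end{lemma}

{\em Proof.} By symmetry assume $\bar m_a\ge0$. Up to a constant,
\[
F=-h\,\E\,\D\cdot v-H(v|\D)-\frac J2|m|^2,
\]
where $H$ denotes entropy. The move is at most $S$ to one and entropy is concave, so $H(v|\D)$ drops by at most $\log S$.

Only pairs containing $a$ change. Since $\E\D_{ac}=0$, the quantity $\E\D_{ac}v_{ac}$ is multiplied by $1-s$. Its initial value is
\[
1-\E|v_{ac}-\D_{ac}|\le1-|m_{ac}|\le1-m_{ac}^2 .
\]
So the first term of $F$ rises by at most $hs(S-1)(1-q_a)$. Each $m_{ac}$ becomes $s+(1-s)m_{ac}$. As $\bar m_a\ge0$, the quantity $|m|^2$ rises by at least
\[
(S-1)\,[\,s^2(1-q_a)-2s(1-s)q_a\,].
\]
Adding the three contributions proves the lemma. \done

\section{Statistical mechanics of interacting voters}

At zero temperature the transition lies at $\e=2/3$, that is $J=2h$, for every $S$ \cite{RM}. We show that this value is the limiting threshold at every temperature, and that at high temperature the ordered phase extends beyond it.

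\begin{theorem}\label{static}
Let $\beta>0$ and $0<\e<1$.

(a) If $\e>2/3$, then for every $S\ge2$ every equilibrium satisfies
\[
1-\frac{|m|^2}{d}\le\frac{2\log S}{\beta(3\e-2)(S-1)} .
\]

(b) If $\e<2/3$, then for all $S\ge S_0(\beta,\e)$ the paramagnet $\mu_0$ is the only equilibrium.

(c) There is $\beta_0>0$ such that, for $\beta<\beta_0$ and all $S\ge S_1(\beta)$, the model is ferromagnetic on an open interval of values of $\e$ that contains $2/3$. The interval depends on $\beta$ and $S$.
\end{theorem}

Choose $\e<2/3$ in the interval of part (c). At this $(\beta,\e)$ the population is ordered for the given $S$, and by part (b) it is disordered for all sufficiently large $S$. The ferromagnetic region is therefore not increasing in $S$.

\subsection{Strong and weak conformism}

For part (a), apply Lemma~\ref{move} with $s=1$ to an equilibrium. Since $F$ cannot decrease,
\[
(S-1)(1-q_a)(J/2-h)\le\log S
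\]
for every $a$. Now average over $a$ and use $J/2-h=\beta(3\e-2)/2$.

For part (b), choose $\kappa$ with $J/2<\kappa<h$ and take $\theta=\kappa m$ in Eq.~(\ref{dual}). Lemma~\ref{weak} gives
\[
F(\mu)\ge\Big(\kappa-\frac J2-\frac{C\kappa^2}{S}\Big)|m|^2 .
\]
For large $S$ this is positive whenever $m\ne0$, which proves (b).

\subsection{The threshold $\e=2/3$}

At $J=2h$ the paramagnet and the unanimous states have the same energy to order $S^2$, and fluctuations decide between them. The mechanism is akin to order by disorder \cite{Villain}. We prove (c) by exhibiting a state with $F<0$.

Let $U_a$ be uniform on $[-1,1]$ and let $G_a$ be standard Gaussian, all independent. For $\sigma>0$ define the scores
\[
X_a=a+\sigma\xi_a,\qquad \xi_a=G_a+\sqrt3\,U_a .
\]
Let $\D$ rank the alternatives by $U_a$, and let $v$ rank them by $X_a$. At $J=2h$, Eq.~(\ref{F}) becomes
\begin{equation}
F=\log Z_S(2h)-H(v|\D)+h\sum_{a<b}g\Big(\frac{b-a}{\sigma}\Big).
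\label{trial}
\end{equation}
Here, with $Y=\xi_1-\xi_2$,
\begin{align*}
g(t)={}&1-[\E\,\sgn(t+Y)]^2\\
&-\E\,\sgn(U_1-U_2)\,\sgn(t+Y).
\end{align*}
The function $g$ is continuous and has Gaussian decay as $t\to\infty$.

We first bound the entropy, using $H$ also for differential entropy. The vector $X$ is equivalent to $v$ together with the sorted vector $X^\uparrow$. Conditioning reduces entropy, so
\[
H(v|\D)\ge H(v|U)\ge H(X|U)-H(X^\uparrow).
\]
Here $H(X|U)=S\log(\sigma\sqrt{2\pi e})$. Describe $X^\uparrow$ by its minimum and its $S-1$ gaps. The minimum has entropy at most $O(\log S)$, by the Gaussian bound in terms of its variance. A positive variable of mean $r$ has entropy at most $1+\log r$, and the mean gaps add up to $S+O(\sqrt{\log S})$. By concavity of the logarithm, $H(X^\uparrow)\le S+o(S)$. Equation~(\ref{trial}) now gives
\begin{align*}
\limsup_{S\to\infty}\frac FS\le{}&-\log(1-e^{-2h})-\log(\sigma\sqrt{2\pi e})\\
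&+1+h\sum_{k\ge1}g(k/\sigma).
\end{align*}
Let $K=\int_0^\infty g(t)\,dt$, which is positive by Eq.~(\ref{K}) below, and choose $\sigma=1/(Kh)$. As $h\to0$ the last term tends to $1$, and the right side tends to
\[
\log\frac{K}{2\sqrt{2\pi}\,e^{-3/2}} .
\]
It remains to show that $K<2\sqrt{2\pi}\,e^{-3/2}=1.1186\ldots$

Let $Y'$ be an independent copy of $Y$. Since $Y$ is symmetric, the first line of $g$ integrates to $\E|Y-Y'|$. The expectation in the second line integrates to
\[
\E\,\sgn(U_1-U_2)(Y-|Y|)=\sqrt3\,\E|U_1-U_2| .
\]
Hence
\begin{equation}
K=\E|Y-Y'|-\frac2{\sqrt3}.
\label{K}
\end{equation}
This is positive because $\E|Y-Y'|\ge\E|2G_1|>1.5$.

The characteristic function of $Y-Y'$ is
\[
\varphi(t)=e^{-2t^2}\Big(\frac{\sin z}{z}\Big)^4,\qquad z=\sqrt3\,t .
\]
Put $z_k=z^2/(\pi k)^2$. For $|z|\le\pi$, Euler's product and the inequality $e^{z_k}\ge1+z_k$ give
\[
\frac{\sin z}{z}\,e^{z^2/6}=\prod_{k\geq1}(1-z_k)e^{z_k}\ge\prod_{k\geq1}(1-z_k^2).
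\]
Since $\sum_kz_k^2=z^4/90$, taking fourth powers yields
\[
\varphi(t)\ge e^{-4t^2}\big(1-\tfrac25t^4\big).
\]
For $|z|>\pi$ the right side is negative, so the bound holds for all $t$. Therefore
\[
\E|Y-Y'|=\frac2\pi\int_0^\infty\frac{1-\varphi(t)}{t^2}\,dt\le\frac{4+1/40}{\sqrt\pi},
\]
and $K<1.1162$.

So $F<0$ at $\e=2/3$ for small $\beta$ and large $S$. For this fixed state $F$ is continuous in $\e$, which completes the proof of Theorem~\ref{static}. \done

\section{Time to consensus with interacting voters}

Let the population start from the sincere profile. For $q\in(0,1)$, let $\tau_q$ be the number of revisions until $|m|^2\ge qd$ for the first time. Probabilities refer to both the private rankings and the dynamics.

\subsection{Constrained case}

Put
\[
x=\frac hJ=\frac{1-\e}{\e},\qquad\gamma=\frac{h^2}{2J}=\frac{\beta(1-\e)^2}{2\e}.
\]
Let $\tau_*$ be the first time at which $|m|^2\ge x^2S$. This marks the onset of order, since the mean square margin is then only of order $1/S$. Let $m^{a,\pm}$ be the antisymmetric matrix with $m^{a,\pm}_{ac}=\pm x$ for all $c\ne a$, and with zero entries on pairs that do not contain $a$.

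\begin{theorem}\label{time}
Fix $\beta>0$, $2/3<\e<1$, $q\in(0,1)$ and $\eta>0$. For every sufficiently large $S$, the following hold with probability tending to one as $N\to\infty$:
\begin{align}
\gamma-\eta&\le\frac{\log\tau_*}{NS}\le\gamma+\eta,\label{tstar}\\
\gamma-\eta&\le\frac{\log\tau_q}{NS}\le\gamma+\frac{q\beta\e}4+\eta.\label{tq}
\end{align}
Moreover, at time $\tau_*$ there are an alternative $a$ and a sign such that $|m-m^{a,\pm}|^2\le\eta S$.
\end{theorem}

We begin with the free energy on the sphere $|m|^2=x^2S$, which every path to an ordered state must cross.

\begin{lemma}\label{barrier}
Fix $\beta$ and $\e$ as above. As $S\to\infty$, every state with $|m|^2=x^2S$ has $F\ge[\gamma-o(1)]S$. For each $\eta>0$ there is $\zeta>0$ such that, for large $S$, every such state with $F\le(\gamma+\zeta)S$ has
\[
\min_{a,\pm}|m-m^{a,\pm}|^2\le\eta S/2 .
\]
\end{lemma}

{\em Proof.} Let $y=\max\{x/2,\max_a|\bar m_a|\}$. By the Cauchy--Schwarz inequality $(S-1)\bar m_a^2\le|m|^2$, so $y\le x+O(1/S)$.

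For $0<\kappa<h$, the field $\theta=\kappa m/y$ satisfies the hypotheses of Lemma~\ref{sparse}, with $B=\max\{2h/x,4h^2\}$. Equation~(\ref{dual}) gives
\[
\frac FS\ge\frac{\kappa x^2}{y}-\frac{Jx^2}2-o(1).
\]
Now $\kappa$ can be taken arbitrarily close to $h$, and $hx=Jx^2=2\gamma$. Thus, uniformly on the sphere,
\[
\frac FS\ge\gamma\Big(\frac{2x}{y}-1\Big)-o(1).
\]
This proves the first statement.

If $F\le(\gamma+\zeta)S$, the same inequality gives $y\ge2\gamma x/(2\gamma+\zeta)-o(1)$. For small $\zeta$ this exceeds $x/2$, so $y=|\bar m_a|$ for some $a$. Choosing the sign of $\bar m_a$, we find
\[
|m-m^{a,\pm}|^2=2x(x-y)S+O(1),
\]
and the second statement follows. \done

We now prove Theorem~\ref{time}. The passage from the free energy to hitting times uses standard facts on reversible chains, as in Refs.~\cite{MP,BEGK}. Fix a large $S$, and a sequence of private rankings whose empirical law tends to the uniform one. By compactness and the continuity of $F$, Lemmas~\ref{move} and \ref{barrier} hold for empirical distributions up to errors $o_N(1)$ that vanish uniformly as $N\to\infty$.

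{\em Upper bounds.} Take any empirical distribution $\mu$ with $|m|^2<qd$. Some alternative $a$ has $q_a<q$. Move $a$ in one vote at a time, converting the voters of each class $(\D,v)$ in equal proportions. This gives a path of at most $N$ revisions that stays within $O(1/N)$ of the segment from $\mu$ to $\mu^a$.

Since $hs-Js^2/2\le\gamma$, Lemma~\ref{move} shows that $F\le F(\mu)+\Gamma+o_N(1)$ along this path, where
\[
\Gamma=(S-1)(\gamma+Jq/4)+\log S .
\]
At its end $F$ has decreased by at least
\[
(S-1)(1-q)(J/2-h)-\log S-o_N(1),
\]
which exceeds $1$ for large $S$ and $N$. We repeat the construction until the set ${\cal T}=\{|m|^2\ge qd\}$ is reached. As $F$ is bounded, this takes a number of rounds that is bounded in $N$. So every $\mu\notin{\cal T}$ is joined to ${\cal T}$ by a path of length $O(N)$ on which $F\le F(\mu)+\Gamma+o_N(1)$.

Give each transition the conductance $\pi(\mu)\Prob(\mu\to\mu')$. The expected number of visits to $\mu$ before ${\cal T}$ is hit is largest when the chain starts at $\mu$. It then equals $\pi(\mu){\cal R}(\mu)$, where ${\cal R}(\mu)$ is the effective resistance between $\mu$ and ${\cal T}$ \cite{LP}. This resistance is at most that of our path, each step of which has probability at least $c/N$. By Eq.~(\ref{pi}),
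\[
\E\tau_q\le\sum_{\mu\notin{\cal T}}\pi(\mu){\cal R}(\mu)\le e^{N[\Gamma+o_N(1)]}.
\]
Markov's inequality gives the upper bound in Eq.~(\ref{tq}). For any fixed $q'>0$ and large $S$ we have $\tau_*\le\tau_{q'}$. Taking $q'$ small gives the upper bound in Eq.~(\ref{tstar}).

{\em Lower bounds.} The sincere profile has free energy of order $S$, comparable to the barrier, so we first let it relax. By the law of large numbers for density dependent chains \cite{Kurtz}, the empirical distribution after $tN$ revisions converges in probability, uniformly for bounded $t$, to the solution of
\[
\dot\mu(\D,v)=\frac1{S!}\,
\frac{P_h(v|\D)\,e^{Jm\cdot v}}{\avg{e^{Jm\cdot w}}_\D}-\mu(\D,v).
\]
In the denominator, $w$ is the ranking being averaged. The right side is Lipschitz, so the solution is unique. Starting from the sincere state $\mu_{\rm s}$, it is
\[
\mu(t)=e^{-t}\mu_{\rm s}+(1-e^{-t})\mu_0,
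\]
and it has $m=0$ at all times. Choose $T$ so large that $F(\mu(T))<1/2$. With probability tending to one, $\tau_*>TN$ and the chain at time $TN$ is at some $\nu$ with $F(\nu)<1$.

By stationarity, the chain started at $\nu$ visits a set ${\cal B}$ within $n$ steps with probability at most
\begin{equation}
(n+1)\frac{\pi({\cal B})}{\pi(\nu)}\le
(n+1)N^{O(1)}e^{-N(\min_{\cal B}F-1)}.
\label{visit}
\end{equation}
One revision changes $m$ by $O(1/N)$. Hence at time $\tau_*$ the chain lies in a shell of width $O(1/N)$ around the sphere $|m|^2=x^2S$. Take this shell as ${\cal B}$. By Lemma~\ref{barrier}, $\min_{\cal B}F\ge(\gamma-\eta/2)S$ for large $S$ and $N$. So Eq.~(\ref{visit}) tends to zero for $n=\lceil e^{(\gamma-\eta)NS}\rceil$. This gives the lower bound for $\tau_*$, and therefore for $\tau_q\ge\tau_*$.

{\em The nucleus.} Let ${\cal B}$ now be the part of the shell where $|m-m^{a,\pm}|^2>\eta S$ for all $a$ and both signs. By Lemma~\ref{barrier}, $\min_{\cal B}F\ge(\gamma+\zeta)S-o_N(1)$. By Eq.~(\ref{visit}), with probability tending to one ${\cal B}$ is not visited within $e^{(\gamma+\zeta/2)NS}$ steps. The upper bound, applied with $\zeta/2$ in place of $\eta$, shows that $\tau_*$ occurs within this time. So the chain is not in ${\cal B}$ at time $\tau_*$. \done

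The theorem is consistent with the stability analysis of Ref.~\cite{RM}, because the limits $\e\to1$ and $S\to\infty$ do not commute. The paramagnet is linearly unstable when the top eigenvalue $\Lambda$ of $J\nabla^2L(0)$ exceeds one. At $\e=1$ one has $\Lambda=\beta(S+1)/3$. At any fixed $\e<1$, Lemma~\ref{weak} gives $\Lambda=O(1/S)$ instead.

\subsection{Unconstrained case}

Now let a vote be any antisymmetric matrix with off-diagonal entries $\pm1$. The private rankings remain transitive, and the revision rule is otherwise unchanged.

\begin{proposition}
Let $2/3<\e<1$ and $q\in(0,1)$, and suppose that $(1-q)\beta(3\e-2)>2\log2$. Put $C=2+\log(1+e^{2\beta})$. For every $S$, the unconstrained model has $\tau_q\le e^{CN}$ with probability tending to one as $N\to\infty$.
\end{proposition}

{\em Proof.} The revision probabilities factorize over pairs, so the votes on each pair follow the dynamics of the model with $S=2$. In that model, any $N$ consecutive revisions set all votes to $+1$ with probability at least
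\[
\frac{N!}{N^N}\,(1+e^{2\beta})^{-N}\ge e^{-(C-1)N}.
\]
By Doeblin's coupling argument, after $\lfloor e^{CN}\rfloor$ revisions the law of the votes on the pair is within $o(1)$ of the Gibbs measure in total variation. By Theorem~\ref{static}(a) with $S=2$, we then have $m_{ab}^2>q$ with probability tending to one. A union bound over the $d$ pairs completes the proof. \done

Unconstrained voters can settle each pair separately. For transitive voters the cheapest route to order moves one alternative past all the others, and the barrier is proportional to $S$.

\section{Conclusions}

We have analyzed the voting model of Ref.~\cite{RM} at fixed $\beta$ and fixed $\e<1$, with many alternatives and an infinite population. On both sides of $\e=2/3$, a large number of alternatives works against the emergence of consensus. Below this value the equilibrium is eventually disordered, even at parameters where a smaller $S$ gives order. Above it the equilibrium is almost unanimous, but sincere voters stay disordered for $\exp\{[\beta(1-\e)^2/(2\e)+o(1)]NS\}$ revisions. Order then starts from one alternative that gains, or loses, the margin $(1-\e)/\e$ against the rest.

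Some questions remain open. We expect the term $q\beta\e/4$ in Eq.~(\ref{tq}) to be unnecessary, but we have not proved this. Our results describe the size of the margins, and they do not decide whether the ordered majority is transitive on every triple. They also do not cover the regime where $\beta$ is of order $1/S$, or where $S$ grows with $N$.

\begin{thebibliography}{99}

\bibitem{Arrow} K. J. Arrow, {\em Social Choice and Individual Values} (Wiley, New York, 1951).

\bibitem{Mossel} E. Mossel, {\em Gaussian bounds for noise correlation of functions}, Geom. Funct. Anal. {\bf 19}, 1713 (2010); arXiv:math/0703683, Proposition 1.6.

\bibitem{RM} G. Raffaelli and M. Marsili, {\em A statistical mechanics model for the emergence of consensus}, Phys. Rev. E {\bf 72}, 016114 (2005); arXiv:cond-mat/0403030.

\bibitem{CDG} G. L. Columbu, A. De Martino and A. Giansanti, {\em Nature and statistics of majority rankings in a dynamical model of preference aggregation}, Physica A {\bf 387}, 1338 (2008); arXiv:0709.3018.

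\bibitem{KM} F. Koehler and E. Mossel, {\em A phase transition in Arrow's theorem}, arXiv:2004.12580.

\bibitem{MP} P. Mathieu and P. Picco, {\em Metastability and convergence to equilibrium for the random field Curie--Weiss model}, J. Stat. Phys. {\bf 91}, 679 (1998).

\bibitem{BEGK} A. Bovier, M. Eckhoff, V. Gayrard and M. Klein, {\em Metastability in stochastic dynamics of disordered mean-field models}, Probab. Theory Relat. Fields {\bf 119}, 99 (2001).

\bibitem{BBI} A. Bianchi, A. Bovier and D. Ioffe, {\em Sharp asymptotics for metastability in the random field Curie--Weiss model}, Electron. J. Probab. {\bf 14}, 1541 (2009).

\bibitem{Mallows} C. L. Mallows, {\em Non-null ranking models. I}, Biometrika {\bf 44}, 114 (1957).

\bibitem{Hoeffding} W. Hoeffding, {\em Probability inequalities for sums of bounded random variables}, J. Am. Stat. Assoc. {\bf 58}, 13 (1963). A sum of $r$ numbers drawn without replacement from a list with values in an interval of length $B$ exceeds its mean by $u$ with probability at most $e^{-2u^2/(rB^2)}$.

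\bibitem{BB} R. Basu and N. Bhatnagar, {\em Limit theorems for longest monotone subsequences in random Mallows permutations}, Ann. Inst. Henri Poincar\'e Probab. Stat. {\bf 53}, 1934 (2017).

\bibitem{GLV} R. Gheissari, H. Lee and E. Vigoda, {\em Mixing of general biased adjacent transposition chains}, preprint (2025).

\bibitem{Villain} J. Villain, R. Bidaux, J.-P. Carton and R. Conte, {\em Order as an effect of disorder}, J. Physique {\bf 41}, 1263 (1980).

\bibitem{LP} R. Lyons and Y. Peres, {\em Probability on Trees and Networks} (Cambridge University Press, 2016), Chapter 2.

\bibitem{Kurtz} T. G. Kurtz, {\em Solutions of ordinary differential equations as limits of pure jump Markov processes}, J. Appl. Probab. {\bf 7}, 49 (1970).

\end{thebibliography}
\end{document}
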